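\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{{\rm E}}
\renewcommand{\P}{{\rm P}}
\newcommand{\dd}{{\rm d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ML}{\widehat\theta_{\rm ML}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cA}{\mathcal A}
\DeclareMathOperator{\tr}{tr}

\title{Second- and Third-Order Convolution Theorems\\ with Infinitely Divisible Residuals}
\author{Claude}
\date{Autonomous unpublished manuscript}

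\begin{document}
\maketitle

\begin{abstract}
H\'ajek's theorem writes the limit law of a regular estimator as the efficient Gaussian law convolved with a residual. Hirukawa, Taniguchi and Hallin recently gave a second-order version for scalar estimators that have an Edgeworth expansion and a stochastic expansion, both of prescribed form. In that class the residual is degenerate. We drop the stochastic expansion and the prescribed forms, allow any finite dimension, and go one order further. An efficient estimator that is regular to second order is distributed, to that order, as the maximum likelihood estimator plus independent infinitely divisible noise, and every L\'evy triplet occurs. At third order the same holds once a linear function of the observed information is added to the maximum likelihood estimator. This addition can always be omitted if and only if Efron's curvature vanishes. In exponential families the convolution theorem holds at every order. As an application, we obtain sharp risk bounds for losses that need not be symmetric.
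\end{abstract}

\section{Introduction}

In a locally asymptotically normal (LAN) family, as defined by \citet{LC60}, local log-likelihood ratios behave in the limit like those of a Gaussian shift. \citet{H70} deduced that the limit law of a regular estimator is the efficient Gaussian law convolved with a probability distribution; see also \citet{LC72} and \citet{vdV}. His theorem assumes nothing about the construction of the estimator. Its only hypothesis is that the law of the error is stable under contiguous alternatives.

Efficient estimators share their limit law, so they must be compared through smaller terms. With $c_T$ the rate of convergence, terms of size $c_T^{-1}$ are said to be of second order, and terms of size $c_T^{-2}$ of third order. That first-order efficiency usually entails second-order efficiency was shown by \citet{P79} and explained, for tests, by \citet{BCZ}. Third-order optimality of the bias-adjusted maximum likelihood estimator (MLE) among estimators with stochastic expansions is due to \citet{PW} and \citet{AT}; \citet{T91} treats time series. \citet{GSW} and \citet{BGZ} compare risks without requiring stochastic expansions. The role of statistical curvature at third order was identified by \citet{E75}. These works give inequalities for risks or for probabilities of concentration.

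A second-order convolution theorem was proposed by \citet*{HTH}, cited below as HTH. It concerns a scalar estimator with two properties. Its distribution has an Edgeworth expansion involving only the Hermite polynomials $H_1$ and $H_3$. Moreover, the estimator equals, up to a negligible remainder, a function of the first two derivatives of the log-likelihood. These conditions force the estimator to be efficient and its residual to be $o_{\P}(c_T^{-1})$. They leave open which residuals are possible, and whether a hypothesis on distributions alone suffices, as it does at first order.

We answer both questions for parameters in $\R^d$. Our hypothesis on the estimator is that its law differs from that of a reference estimator, such as the MLE, by $\eta_TD+o(\eta_T)$ under each fixed contiguous alternative. Here $\eta_T\to0$, and $D$ is an arbitrary signed measure that does not depend on the alternative.
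\begin{enumerate}
\item At every scale $\eta_T\gg c_T^{-2}$, and in particular at second order, the law of the estimator is the law of the reference convolved with an infinitely divisible distribution. Every L\'evy triplet occurs (Theorem~\ref{th:2}).
\item At the scale $c_T^{-2}$, one further term appears. It is a third cumulant, whose exact range is determined by the curvature and by the Gaussian part of the residual. A convolution theorem then holds with a finite-dimensional family of efficient factors. The reference alone suffices exactly when the curvature is zero (Theorem~\ref{th:3}).
\item In exponential families the first statement holds at all orders (Corollary~\ref{cor:exp}).
\end{enumerate}
We also cover the inefficient estimators in the Edgeworth class of HTH, and show that no such theorem holds for all inefficient estimators.

Several ingredients of the proof are classical. Our first estimate is a smooth form of the Neyman--Pearson argument of \citet{BCZ}. The exponential tilting is a real-variable counterpart of Bickel's proof of H\'ajek's theorem \citep[see][]{R72}, whose complex substitution HTH use. The compactness step is the usual one for the L\'evy--Khintchine formula \citep[Chapter~XVII]{F71}, and the use of diffuse weights comes from arguments of Hunt--Stein type. That small independent noise perturbs a Gaussian law through a L\'evy measure is familiar; see, e.g., \citet{MP}. The new point is that regularity leaves no other possibility, apart from the curvature term.

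Section~\ref{s:2} fixes notation and recalls the earlier convolution theorems. Section~\ref{s:3} states and proves the new ones. Section~\ref{s:4} derives risk bounds and gives examples. The lemmas are proved in the Appendix.

\section{H\'ajek's Convolution Theorem}\label{s:2}

\subsection{Convolution and infinite divisibility}

The observation $\boldsymbol X_T=(X_1,\dots,X_T)$ has law $\P_{\vartheta,T}$ and density $p_{\vartheta,T}$, with $\vartheta$ in an open subset of $\R^d$. Fix a point $\theta$ and the contiguity rate $c_T\to\infty$. Put
\[
\eps\coloneqq c_T^{-1},\qquad \theta_T\coloneqq\theta+\eps h,\qquad \P_h\coloneqq \P_{\theta_T,T},\qquad \Lambda_T(h)\coloneqq\log(p_{\theta_T,T}/p_{\theta,T}),
\]
and write $\E_h$ for expectation under $\P_h$. After a linear change of parameter, the Fisher information $\Gamma(\theta)$ is the identity $I$. Throughout, $Z\sim N(0,I)$ has density $\phi$, and
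\[
e_h(y)\coloneqq\phi(y-h)/\phi(y)=\exp(h^\top y-|h|^2/2).
\]
Estimators take values in $\R^d$ and may be randomized. For an estimator $\widehat\theta_T$, let $S_T\coloneqq c_T(\widehat\theta_T-\theta)$, and let $L_{h,T}$ be the law of $S_T-h$ under $\P_h$. We identify densities with measures, and write $\widehat\mu(t)=\int e^{it^\top s}\mu(\dd s)$.

Let $\tau(y)\coloneqq(\tanh y_1,\dots,\tanh y_d)$ and $\cF\coloneqq\{g\circ\tau: g\in C^\infty(\R^d)\}$. This algebra of bounded functions contains $C_c^\infty$ and is stable under translation and differentiation. For signed measures $\mu_T$, we say that $\mu_T=o(\eta_T)$ \emph{weakly} if $\int f\,\dd\mu_T=o(\eta_T)$ for each $f\in\cF$. We say that this holds \emph{in norm} if it holds in total variation or in the Kolmogorov norm $\sup_x|\mu_T((-\infty,x])|$, the choice being fixed within each statement. Integration by parts shows that either norm statement implies the weak one. Convolution with a probability distribution contracts both norms.

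A \emph{L\'evy exponent} is a function
\[
\Psi(t)=ib^\top t-\tfrac12t^\top\Sigma t+\int\big(e^{it^\top u}-1-it^\top u\,1_{|u|\le1}\big)\,\nu(\dd u),
\]
where $b\in\R^d$, $\Sigma\succeq0$, and $\nu$ is a measure on $\R^d\setminus\{0\}$ with $\int(|u|^2\wedge1)\,\dd\nu<\infty$. It satisfies $\Psi(t)=O(1+|t|^2)$, and $e^{\eta\Psi}$ is an infinitely divisible characteristic function for each $\eta>0$ \citep{Sato}. The associated generator is
\[
\cG f(y)=b^\top\nabla f(y)+\tfrac12\tr\{\Sigma\nabla^2f(y)\}+\int\{f(y+u)-f(y)-u^\top\nabla f(y)1_{|u|\le1}\}\,\nu(\dd u).
\]
With $\cG^*$ its formal adjoint, $D_\Psi\coloneqq\cG^*\phi$ is integrable, and
\[
\int f\,\dd D_\Psi=\E\,\cG f(Z),\qquad \widehat D_\Psi(t)=e^{-|t|^2/2}\Psi(t).
\]

\subsection{The Convolution Theorem and its second-order version}

\begin{theorem}[\citealp{H70}]\label{th:1}
Suppose that $\Lambda_T(h)=h^\top\Delta_T-|h|^2/2+o_{\P}(1)$ and $\Delta_T\stackrel d\to Z$ under $\P_0$. If $L_{h,T}$ converges to the same distribution $L$ for every $h$, then $L=\phi*M$ for some probability distribution $M$.
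\end{theorem}

Theorem~3.1 of HTH takes $d=1$ and estimators in an intersection $\cA^{(2)}\cap\mathcal D$. In $\cA^{(2)}$, the law $L_{h,T}$ is, up to $o(\eps)$ in Kolmogorov norm, a Gaussian law plus $\eps\phi(c_1H_1+c_2H_3)$, and this approximation is free of $h$. In $\mathcal D$,
\[
S_T=a_1\Delta_T+\eps Q_T+o_{\P}(\eps),
\]
where $Q_T=O_{\P}(1)$ is a function of the first two log-likelihood derivatives. The theorem represents $L_{h,T}$ as an efficient Edgeworth expansion convolved with the law of $S_T-\Delta_T-\eps Q_T$.

In $\mathcal D$, Le Cam's third lemma gives $L_{h,T}\to N((a_1-1)h,a_1^2)$. Regularity therefore forces $a_1=1$, and the residual is $o_{\P}(\eps)$.

\section{Second- and third-order Convolution Theorems}\label{s:3}

\subsection{An approximation of log-likelihood ratios}

Fix a \emph{reference estimator} $\widetilde\theta_T$. Put $Y_T\coloneqq c_T(\widetilde\theta_T-\theta)$, and let $F_{h,T}$ be the law of $Y_T-h$ under $\P_h$. For some constants $k_T(h)\to|h|^2/2$ with $k_T(0)=0$, define
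\[
\zeta_T(h)\coloneqq\Lambda_T(h)-h^\top Y_T+k_T(h),
\]
with $\zeta_T(h)=\infty$ where either density vanishes. Let $\eta_T\to0$ be positive.

\begin{assumption}[LAN at scale $\eta_T$]\label{as:1}
There are symmetric $d\times d$ matrix-valued statistics $A_T$ and continuous functions $a_h$, with $a_0=0$, such that:
\begin{enumerate}
\item[(i)] under $\P_0$, $(Y_T,A_T)\stackrel d\to(Z,A)$, where $A$ is independent of $Z$, $\E A=0$ and $\E|A|^2<\infty$;
\item[(ii)] under $\P_0$, $\eta_T^{-1/2}\zeta_T(h)=q_h(Y_T,A_T)+o_{\P}(1)$ for each $h$, where
\[
q_h(y,A)\coloneqq\tfrac12h^\top Ah-h^\top Ay+a_h(y);
\]
\item[(iii)] for all $g,h$, the sequence $\eta_T^{-1}\{\zeta_T(h)^2\wedge1\}$ is uniformly integrable under $\P_g$.
\end{enumerate}
\end{assumption}

By Le Cam's lemmas, $\P_h$ and $\P_0$ are then mutually contiguous, and $F_{h,T}\to\phi$. We speak of the \emph{flat case} when $A_T=0$ and $a_h=0$. It amounts to
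\begin{equation}\label{flat}
Y_T\stackrel d\to Z\ \text{ under }\P_0,\qquad \E_g\{\zeta_T(h)^2\wedge1\}=o(\eta_T)\ \text{ for all }g,h .
\end{equation}
If Assumption~\ref{as:1} holds at one scale, then \eqref{flat} holds at every scale of larger order. At second order we need only \eqref{flat} with $\eta_T=\eps$, which asks for a LAN remainder of size $o(\eps^{1/2})$.

To construct estimators at third order, we also need $A_T$ to be approximately ancillary.

\begin{assumption}\label{as:2}
Assumption~\ref{as:1} holds with $\eta_T=\eps^2$, and $|A_T|^2$ is uniformly integrable under each $\P_h$. There is a matrix-valued polynomial $r$ such that, for all $h$ and $f\in\cF$,
\[
c_T\E_h[f(Y_T-h)A_T]\to\E[f(Z)r(Z)].
\]
\end{assumption}

The next conditions are sufficient for Assumption~\ref{as:1}. They replace Assumptions~2 and~3 of HTH. Unlike those, they are locally uniform in the parameter, but they involve no expansion of cumulants.

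\begin{assumption}[Smooth model]\label{as:3}
The function $\ell_T(\vartheta)\coloneqq\log p_{\vartheta,T}(\boldsymbol X_T)$ is $C^4$ on a closed ball $\mathcal B$ centered at $\theta$. There are nonrandom tensors $m_1=0$, $m_2=-\Gamma\in C^2$ and $m_3\in C^0$ such that, with $Z_k(\vartheta)\coloneqq c_T\{\eps^2\nabla^k\ell_T(\vartheta)-m_k(\vartheta)\}$:
\begin{enumerate}
\item[(i)] for $k\le3$, each moment of $Z_k(\vartheta)$ under $\P_{\vartheta,T}$ is bounded uniformly in $T$ and $\vartheta\in\mathcal B$; under $\P_0$, $(Z_1(\theta),Z_2(\theta))$ has a centered Gaussian limit and $Z_1(\theta)\stackrel d\to Z$;
\item[(ii)] for some $C$ and all $h$, $\P_h(\sup_{\mathcal B}\eps^2|\nabla^4\ell_T|>C)=o(\eps^2)$;
\item[(iii)] for all $h$ and $\delta>0$, outside an event of $\P_h$-probability $o(\eps^2)$, the MLE $\ML$ solves $\nabla\ell_T=0$ and lies within $\delta$ of $\theta$.
\end{enumerate}
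\end{assumption}

\begin{lemma}\label{l:smooth}
Let Assumption~\ref{as:3} hold, and let $\widetilde\theta_T=\ML+\eps^2\beta(\ML)$ with $\beta$ bounded and continuous. Put
\begin{equation}\label{EH}
A_T\coloneqq c_T\{\eps^2\nabla^2\ell_T(\ML)+\Gamma(\ML)\},
\end{equation}
replaced by $0$ if $\ML\notin\mathcal B$ or if its norm exceeds $c_T$.
\begin{enumerate}
\item[(a)] Assumption~\ref{as:1} holds with $\eta_T=\eps^2$. Hence \eqref{flat} holds whenever $\eps^2=o(\eta_T)$.
\item[(b)] Suppose also that the observations are i.i.d.\ and $c_T=\sqrt T$. Suppose that the suprema over $\mathcal B$ of the first four derivatives of the log-density of $X_1$ have moments of every order, bounded uniformly over parameter values in $\mathcal B$. Then Assumption~\ref{as:2} holds.
\end{enumerate}
\end{lemma}

The statistic \eqref{EH} is the approximate ancillary of \citet{EH}; see \citet{Sk} for $d>1$. For $d=1$, $\gamma\coloneqq(\E A^2)^{1/2}$ is Efron's curvature. In general, we say that the curvature vanishes when $A=0$ almost surely.

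\subsection{Higher-order regularity}

Let $\cA_\theta(\eta_T)$ be the class of estimator sequences for which there is a finite signed measure $D$, of total mass zero, such that
\begin{equation}\label{reg}
L_{h,T}=F_{h,T}+\eta_TD+o(\eta_T)\quad\text{weakly, for each fixed }h\in\R^d.
\end{equation}
We call $D$ the \emph{deviation} of the estimator. The choices $\eta_T=\eps$ and $\eta_T=\eps^2$ define \emph{second-order} and \emph{third-order regular} efficient estimators.

For instance, suppose that both estimators have locally uniform asymptotic expansions, with coefficients continuous in the parameter, that agree before the term of order $\eta_T$. Then \eqref{reg} holds. At third order, the function $\beta$ of Lemma~\ref{l:smooth} serves to match the biases. However, \eqref{reg} requires no expansion of either law separately, no uniformity in $h$, and no stochastic expansion.

\subsection{Main results}

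Define the \emph{residual} $U_T\coloneqq S_T-Y_T=c_T(\widehat\theta_T-\widetilde\theta_T)$. Say that $F_{h,T}$ is \emph{smooth} if it is within $o(\eta_T)$, in norm, of a $C^3$ function whose derivatives of orders $0$ to $3$ converge in $L^1$ to those of $\phi$. An Edgeworth expansion valid to $o(\eta_T)$ provides such a function.

\begin{theorem}[Second-order convolution theorem]\label{th:2}
Let \eqref{flat} hold, as it does in a smooth model for $\eta_T=c_T^{-1}$ and for every $\eta_T\gg c_T^{-2}$.
\begin{enumerate}
\item[(i)] A signed measure $D$ is the deviation of some member of $\cA_\theta(\eta_T)$ if and only if $D=D_\Psi$ for a L\'evy exponent $\Psi$.
\item[(ii)] Every member of $\cA_\theta(\eta_T)$ satisfies, for all $h$,
\begin{equation}\label{conv}
L_{h,T}=F_{h,T}*G_T+o(\eta_T)\quad\text{weakly}.
\end{equation}
Here $G_T$ can be taken to be the infinitely divisible law with $\widehat G_T=e^{\eta_T\Psi}$. It can also be taken to be the law of $U_T$ under $\P_0$.
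\item[(iii)] If \eqref{reg} holds in norm and $F_{h,T}$ is smooth, then \eqref{conv} holds in norm.
\end{enumerate}
\end{theorem}

For a linear map $B$ from symmetric matrices to $\R^d$, put
\[
\Sigma_B\coloneqq\E[B(A)B(A)^\top],\qquad C_B(t)\coloneqq\E[(t^\top At)\,t^\top B(A)],\qquad
\widetilde\theta^B_T\coloneqq\widetilde\theta_T+c_T^{-2}B(A_T).
\]
Let $F^B_{h,T}$ be the law of $c_T(\widetilde\theta_T^B-\theta_T)$ under $\P_h$.

\begin{theorem}[Third-order convolution theorem]\label{th:3}\
\begin{enumerate}
\item[(i)] Let Assumption~\ref{as:1} hold, as it does in a smooth model for $\eta_T=c_T^{-2}$. For each member of $\cA_\theta(\eta_T)$ there are a linear map $B$ and a L\'evy exponent $\Psi$, with triplet $(b,\Sigma,\nu)$, such that
\begin{equation}\label{third}
\widehat D(t)=e^{-|t|^2/2}\Big\{\Psi(t)-\frac i2C_B(t)\Big\},\qquad\Sigma\succeq\Sigma_B .
\end{equation}
\item[(ii)] Let Assumption~\ref{as:2} hold. Then every $D$ of the form \eqref{third} is the deviation of a member of $\cA_\theta(c_T^{-2})$. Each such member satisfies, for all $h$,
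\begin{equation}\label{conv3}
L_{h,T}=F^B_{h,T}*G_T+o(c_T^{-2})\quad\text{weakly},
\end{equation}
where $\widehat G_T=\exp(c_T^{-2}\Psi')$ for a L\'evy exponent $\Psi'$.
\item[(iii)] Let Assumption~\ref{as:2} hold. The curvature vanishes if and only if, for every member of $\cA_\theta(c_T^{-2})$, some probability distributions $G_T$ satisfy \eqref{conv} for all $h$.
\end{enumerate}
\end{theorem}

Three lemmas, proved in the Appendix, prepare the proofs. The first transfers \eqref{reg} from $\P_h$ to $\P_0$ without losing accuracy.

\begin{lemma}\label{l:tilt}
Let Assumption~\ref{as:1} and \eqref{reg} hold. Then $V_T\coloneqq\eta_T^{-1/2}U_T$ is tight under $\P_0$. There are events $\Omega_T$ with $\P_0(\Omega_T^c)=o(\eta_T)$ and the following property. Along any subsequence on which $(Y_T,A_T,V_T)\stackrel d\to(Z,A,V)$ under $\P_0$,
\begin{multline}\label{tilt}
\eta_T^{-1}\E_0\big[1_{\Omega_T}e_h(Y_T)\{f(S_T)-f(Y_T)\}\big]\\
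\longrightarrow\int f(s+h)\,D(\dd s)-\E\big[e_h(Z)\,q_h(Z,A)\,\nabla f(Z)^\top V\big]
\end{multline}
for all $f\in\cF$ and $h\in\mathbb Q^d$.
\end{lemma}

Say that probability distributions $G_T$ \emph{have exponent} $\Psi$ if
\[
\eta_T^{-1}\Big\{\int\psi\,\dd G_T-\psi(0)\Big\}\to\cG\psi(0)
\]
uniformly over $\psi$ in bounded subsets of $C_b^3(\R^d)$.

\begin{lemma}\label{l:noise}\
\begin{enumerate}
\item[(a)] The laws with $\widehat G_T=e^{\eta_T\Psi}$ have exponent $\Psi$.
\item[(b)] If the $G_T$ have exponent $\Psi$ and the probability distributions $F_T$ converge to $\phi$, then $F_T*G_T=F_T+\eta_TD_\Psi+o(\eta_T)$ weakly. This holds in norm if $F_T$ is smooth.
\item[(c)] If \eqref{flat} and \eqref{reg} hold with $D=D_\Psi$, then the laws of $U_T$ under $\P_0$ have exponent $\Psi$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{l:B}
Under Assumption~\ref{as:2}, $\widetilde\theta^B_T$ belongs to $\cA_\theta(c_T^{-2})$. For some $b_B\in\R^d$, its deviation has Fourier transform
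$e^{-|t|^2/2}\{ib_B^\top t-\frac12t^\top\Sigma_Bt-\frac i2C_B(t)\}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:3}(i)]
Fix a subsequence as in Lemma~\ref{l:tilt}. For a probability density $\pi\in C_c^\infty$, put $w\coloneqq\pi/\phi$ and
\[
K_\pi(t)\coloneqq\int\frac{\pi(s-t)}{\phi(s)}\,D(\dd s),\qquad
\mu_T(\cdot)\coloneqq\eta_T^{-1}\E_0\big[1_{\Omega_T}w(S_T);\,U_T\in\cdot\,\big].
\]
Thus $K_\pi$ is a smoothed version of $D/\phi$, and $\mu_T$ is a positive measure.

\smallskip\noindent\emph{Step 1: a L\'evy--Khintchine formula for $K_\pi$.}
Apply \eqref{tilt} with $h=-t$ and $f=w/e_h$, and subtract the case $t=0$. Since $e_h(Y_T)f(S_T)=w(S_T)e^{t^\top U_T}$, we get, for $t\in\mathbb Q^d$,
\begin{equation}\label{K1}
K_\pi(t)=K_\pi(0)+\lim_T\int(e^{t^\top u}-1)\,\mu_T(\dd u)+\E\big[q_{-t}(Z,A)\{\nabla w(Z)+w(Z)t\}^\top V\big].
\end{equation}
Adding the cases $t$ and $-t$ shows that $\int\{\cosh(t^\top u)-1\}\,\dd\mu_T=O(1)$. Taking $t$ large along each axis, and then using \eqref{K1} again, gives
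\begin{equation}\label{bd}
\int|u|^2e^{k|u|}\,\dd\mu_T=O(1)\ \text{ for every }k,\qquad\int u\,\dd\mu_T=O(1).
\end{equation}
Pass to a further subsequence, which may depend on $\pi$. We may then assume that $\int u\,\dd\mu_T\to b_\pi$, and that the matrix-valued measures $uu^\top\mu_T(\dd u)$ converge to $\Sigma_\pi\delta_0+uu^\top\nu_\pi(\dd u)$ against bounded continuous functions. By \eqref{bd}, convergence extends to continuous functions of exponential growth. As $(e^x-1-x)/x^2$ is continuous with value $1/2$ at zero, the limit in \eqref{K1} is
\[
b_\pi^\top t+\tfrac12t^\top\Sigma_\pi t+\int(e^{t^\top u}-1-t^\top u)\,\nu_\pi(\dd u).
\]

We claim that
\begin{equation}\label{V}
\Sigma_\pi\succeq\E[w(Z)VV^\top],\qquad\E[V\mid Z]=0.
\end{equation}
For a continuous cutoff $0\le\chi\le1$ with $\chi(0)=1$, Fatou's lemma gives
\[
\liminf_T\int\chi(u)(t^\top u)^2\,\dd\mu_T\ge\E[w(Z)(t^\top V)^2].
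\]
Shrinking the support of $\chi$ proves the first claim. By \eqref{bd}, $1_{\Omega_T}w(S_T)V_T$ is bounded in $L^2(\P_0)$ and has mean $O(\eta_T^{1/2})$. Hence $\E[w(Z)V]=0$ for every $\pi$, which proves the second.

By \eqref{V}, the term $a_{-t}(Z)$ contributes nothing to \eqref{K1}. Introduce the cubic form
\[
c(z;t)\coloneqq\E[(t^\top At)\,t^\top V\mid Z=z],
\]
whose coefficients are locally integrable in $z$. Use $\nabla w(z)=w(z)z+\nabla\pi(z)/\phi(z)$ and collect powers of $t$ in \eqref{K1}. By continuity, for all $t\in\R^d$,
\begin{equation}\label{K2}
K_\pi(t)=\text{affine}+\tfrac12Q_\pi(t)+\tfrac12c_\pi(t)+\int(e^{t^\top u}-1-t^\top u)\,\nu_\pi(\dd u),
\end{equation}
where $c_\pi(t)=\int\pi(z)c(z;t)\,\dd z$ and
\begin{equation}\label{Q}
Q_\pi(t)=t^\top\Sigma_\pi t+\int\pi(z)\,z^\top\nabla_tc(z;t)\,\dd z+\E\Big[(t^\top At)\frac{\nabla\pi(Z)^\top V}{\phi(Z)}\Big].
\end{equation}

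\smallskip\noindent\emph{Step 2: removal of the smoothing.}
Consider functions
\[
K(t)=P(t)+\int(e^{t^\top u}-1-t^\top u)\,\nu(\dd u),
\]
where $P$ is a polynomial of degree at most three and $\int|u|^2e^{k|u|}\dd\nu<\infty$ for all $k$. The pair $(P,\nu)$ is unique, because the bi-Laplacian of $K$ is the Laplace transform of $|u|^4\nu(\dd u)$.

Put $(\pi\star K)(t)\coloneqq\int\pi(z)K(t+z)\,\dd z$ and $\lambda_\pi(u)\coloneqq\int e^{z^\top u}\pi(z)\,\dd z$. By Fubini's theorem, $\pi\star K$ has the same form. Its measure is $\lambda_\pi\nu$, and its polynomial is $\pi\star P$ plus an affine function. The cubic part of $\pi\star P$ is that of $P$. If $\pi$ has mean zero, the quadratic parts also agree.

The definition of $K_\pi$ gives $\pi'\star K_\pi=\pi\star K_{\pi'}$. Uniqueness now shows that $\nu_0\coloneqq\nu_\pi/\lambda_\pi$ and $c\coloneqq c_\pi$ do not depend on $\pi$. It also shows that $Q\coloneqq Q_\pi$ is the same for all $\pi$ of mean zero. In particular,
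\begin{equation}\label{const}
c(z;t)=c(t)\quad\text{for almost every }z.
\end{equation}
Let
\[
K(t)\coloneqq\tfrac12Q(t)+\tfrac12c(t)+\int(e^{t^\top u}-1-t^\top u)\,\nu_0(\dd u).
\]
The measure $\nu_0$ has the required moments, since $\lambda_\pi\ge1$ when $\pi$ has mean zero. For every such $\pi$, the function $K_\pi-\pi\star K$ is affine. Let $\pi$ run through an approximate identity. The second distributional derivatives of $D/\phi-K$ then vanish, so
\begin{equation}\label{dens}
D(\dd s)=\phi(s)\{\text{affine}+K(s)\}\,\dd s.
\end{equation}

\smallskip\noindent\emph{Step 3: the curvature constraint.}
Take $\pi_n(z)=n^{-d}\chi(z/n)^2$, with $\chi\in C_c^\infty$ even and $\int\chi^2=1$. Its Fisher information $\iota_n$ is $O(n^{-2})$. Let $\E^{(n)}$ be expectation with the weight $\pi_n(Z)/\phi(Z)$. Under this weight $Z\sim\pi_n$, while $A$ keeps its law and stays independent of $Z$.

By \eqref{const}, the middle term of \eqref{Q} vanishes. Hence \eqref{V} and the Cauchy--Schwarz inequality give
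\begin{equation}\label{CS}
Q(t)\ge\E^{(n)}(t^\top V)^2-|t|^2\big(\iota_n\,\E|A|^2\;\E^{(n)}|V|^2\big)^{1/2}.
\end{equation}
Each $\E^{(n)}|V|^2$ is finite by \eqref{V}. Summing \eqref{CS} over an orthonormal basis shows that these numbers are bounded.

Let $B_n(A)$ be the orthogonal projection of $V$, under $\E^{(n)}$, on the linear functions of $A$. Since $t^\top At$ is linear in $A$, we have $c=c_{\pi_n}=C_{B_n}$. Also, \eqref{CS} gives $Q(t)\ge t^\top\Sigma_{B_n}t-o(1)$. The vectors $B_n(A)$ are bounded in a fixed finite-dimensional subspace of $L^2$, so they have a limit point $B(A)$. Writing $Q(t)=t^\top\Sigma t$, we obtain $c=C_B$ and $\Sigma\succeq\Sigma_B$.

\smallskip\noindent\emph{Step 4: the Fourier transform.}
The integrand in $K$ is nonnegative, and $D$ is finite. Integrating \eqref{dens} therefore gives $\int(e^{|u|^2/2}-1)\,\dd\nu_0<\infty$. Thus $\nu(\dd u)\coloneqq e^{|u|^2/2}\nu_0(\dd u)$ is a L\'evy measure. Taking Fourier transforms in \eqref{dens},
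\[
e^{|t|^2/2}\widehat D(t)=\alpha_0+i\alpha^\top t-\tfrac12t^\top\Sigma t-\tfrac i2C_B(t)+\int\big\{e^{it^\top u}-e^{-|u|^2/2}(1+it^\top u)\big\}\,\nu(\dd u)
\]
for some $\alpha_0\in\R$ and $\alpha\in\R^d$. Replacing the last integrand by the standard one changes only $\alpha_0$ and $\alpha$. Since $\widehat D(0)=0$, the new constant is zero. This is \eqref{third}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:2}]
In the flat case $A=0$, so Theorem~\ref{th:3}(i) gives $D=D_\Psi$. For both choices of $G_T$, Lemma~\ref{l:noise} gives
\[
F_{h,T}*G_T=F_{h,T}+\eta_TD_\Psi+o(\eta_T).
\]
Comparison with \eqref{reg} proves (ii) and (iii). Conversely, given $\Psi$, let $U_T$ be independent of the data, with characteristic function $e^{\eta_T\Psi}$. The same display shows that $\widetilde\theta_T+\eps U_T$ has deviation $D_\Psi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:3}(ii) and (iii)]
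If $\Sigma\succeq\Sigma_B$, then $\Psi'(t)\coloneqq\Psi(t)-ib_B^\top t+\frac12t^\top\Sigma_Bt$ is a L\'evy exponent. With $D$ as in \eqref{third}, Lemmas~\ref{l:noise} and~\ref{l:B} give
\[
F^B_{h,T}*G_T=F_{h,T}+\eps^2D+o(\eps^2).
\]
This proves \eqref{conv3}. It also shows that $\widetilde\theta_T^B$ plus independent noise has deviation $D$.

If $A=0$, then $D=D_\Psi$, and \eqref{conv} follows from Lemma~\ref{l:noise}(a) and (b). Otherwise, choose $t_0$ with $\E(t_0^\top At_0)^2>0$, and let $B(A)=(t_0^\top At_0)t_0$. Then $C_B(t_0)>0$.

Suppose that $\widetilde\theta^B_T$ satisfies \eqref{conv}. The estimator $\widetilde\theta_T+\eps U_T$, with $U_T\sim G_T$ independent of the data, then has the same deviation $D$. For this estimator, $V$ is independent of $(Z,A)$, so $c(z;t)=0$. By \eqref{const} and Step~4, $e^{|t|^2/2}\widehat D(t)=O(1+|t|^2)$. This contradicts the cubic growth given by Lemma~\ref{l:B}.
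\end{proof}

\begin{remark}
For $d=1$, the constraint \eqref{third} reads
\begin{equation}\label{scalar}
\widehat D(t)=e^{-t^2/2}\{\Psi(t)+\kappa_3(it)^3/6\},\qquad\kappa_3^2\le9\gamma^2\Sigma .
\end{equation}
In a curved model, an estimator can thus change its third cumulant by $\kappa_3c_T^{-2}$, but only by accepting an additional variance of at least $\kappa_3^2c_T^{-2}/(9\gamma^2)$. In any dimension, a symmetric $D$ has $C_B=0$, so \eqref{conv} holds at third order. This covers Edgeworth series of the usual parity.
\end{remark}

\subsection{Other orders and inefficient estimators}

The barrier at $c_T^{-2}$ disappears when the reference estimator is sufficient.

\begin{corollary}[All orders]\label{cor:exp}
Consider i.i.d.\ observations from a minimal exponential family with densities $\exp\{\vartheta^\top x-\Upsilon(\vartheta)\}$, with $\theta$ interior and the MLE as reference. Let $\eta_T=T^{-a}$ for any $a>0$. If \eqref{reg} holds in total variation, then $D=D_\Psi$ for a L\'evy exponent $\Psi$, and \eqref{conv} holds with $\widehat G_T=e^{\eta_T\Psi}$.
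\end{corollary}

\begin{proof}
Let $g_T(y)\coloneqq\sqrt T\{\nabla\Upsilon(\theta+y/\sqrt T)-\nabla\Upsilon(\theta)\}$ where this is defined, and $g_T(y)\coloneqq y$ elsewhere. Then $g_T(y)\to y$ locally uniformly. Outside an event whose probability is exponentially small under each local alternative,
\[
\Lambda_T(h)=h^\top g_T(Y_T)-k_T(h),\qquad k_T(h)\to|h|^2/2 .
\]
So $g_T(Y_T)$ satisfies \eqref{flat}. By convergence in total variation and dominated convergence, the pair $g_T(S_T)$, $g_T(Y_T)$ satisfies \eqref{reg} with the same $D$. Apply Theorem~\ref{th:2}(i) to this pair, and then Lemma~\ref{l:noise}(a) and (b) to $F_{h,T}$.
\end{proof}

For an inefficient estimator with a widely spread first-order residual, the second-order statement is a fact of analysis alone.

\begin{proposition}\label{p:ineff}
Suppose that, in norm,
\[
F_T=\phi+\eps F_1+o(\eps),\qquad L_T=\phi*M+\eps L_1+o(\eps),
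\]
where $F_1,L_1$ are integrable functions with integral zero. Suppose that no nonzero real-analytic function on $\R^d$ vanishes on the support of the probability distribution $M$. Then $L_T=F_T*G_T+o(\eps)$ in norm, for some probability distributions $G_T$.
\end{proposition}

\begin{proof}
Consider the convex cone of functions $a\,\phi*(M'-M)$, with $a\ge0$ and $M'$ a probability distribution. Let a bounded $l$ have nonnegative integral against every member. Then $l*\phi\ge\int(l*\phi)\,\dd M$ everywhere, so $l*\phi$ is constant on the support of $M$. Being analytic, it is constant, and hence $l$ is constant almost everywhere.

By the Hahn--Banach theorem, the $L^1$ closure of the cone contains $L_1-F_1*M$. Choose $a_T$ and $M'_T$ such that $a_T\,\phi*(M_T'-M)$ converges to this function and $\eps a_T\to0$. Then $G_T=M+\eps a_T(M'_T-M)$ has the required property.
\end{proof}

We can now delete the class $\mathcal D$ from the theorem of HTH. Below, the inequality $v\ge\Gamma^{-1}$ follows from Theorem~\ref{th:1} when LAN and regularity hold near $\theta$. The requirement in HTH that the expansion be free of $h$ is the case $\dot v=0$.

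\begin{corollary}\label{cor:HTH}
Let $d=1$, let $\Gamma$ be differentiable at $\theta$, and let \eqref{flat} hold with $\eta_T=\eps$. Suppose that, in Kolmogorov norm and for each $h$,
\[
F_{h,T}=N(0,\Gamma^{-1}(\theta_T))+\eps F_1+o(\eps),\qquad L_{h,T}=N(0,v(\theta_T))+\eps L_1+o(\eps),
\]
where $F_1/\phi$ is a polynomial and $L_1$ is any integrable function. Suppose that $v\ge\Gamma^{-1}$ near $\theta$, and that $v(\theta_T)=v(\theta)+\eps h\dot v+o(\eps)$ for a constant $\dot v$. Then, in Kolmogorov norm,
\[
L_{h,T}=F_{h,T}*G_{h,T}+o(\eps)
\]
for some probability distributions $G_{h,T}$. If $v(\theta)=1$, they can be taken infinitely divisible and free of $h$. If in addition $L_1-F_1$ is odd, they can be taken to be point masses.
\end{corollary}

\begin{proof}
If $v(\theta)>1$, expand both Gaussian laws in $\eps h$ and apply Proposition~\ref{p:ineff} with $M=N(0,v(\theta)-1)$. If $v(\theta)=1$, the inequality $v\ge\Gamma^{-1}$ at $h=\pm1$ gives $\dot v=(\Gamma^{-1})'(\theta)$. Then \eqref{reg} holds with $D=L_1-F_1$, and Theorem~\ref{th:2} applies. If $D$ is odd, then ${\rm Re}\,\Psi=0$, so $\Sigma=0$ and $\nu=0$.
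\end{proof}

\begin{remark}
Since $H_1$ and $H_3$ are odd, the last case is the conclusion of HTH: to second order, the law is the efficient one, shifted. Their remainder is displayed as $O(c_T^{-2})$, but their hypotheses do not give that rate. In the $N(\vartheta,1)$ model, $\bar X+T^{-5/4}\sin(\sqrt T\bar X)$ belongs to $\cA^{(2)}\cap\mathcal D$ with $Q_T=0$. At $\theta=0$, the law of $S_T=Z+T^{-3/4}\sin Z$ differs from $\phi$ at the exact order $T^{-3/4}$. Convolving $\phi$ with the law of the residual changes it by only $O(T^{-3/2})$.
\end{remark}

Some restriction on inefficient estimators is necessary.

\begin{example}[Fisher's circle]
Let the $X_t$ be i.i.d.\ $N_2((\cos\vartheta,\sin\vartheta),I)$, with $\theta=0$ and $c_T=\sqrt T$. Let $(R_T,\widetilde\theta_T)$ be the polar coordinates of $\sqrt T\bar X$. Under $\P_h$, the pair $(Y_T-h,\,c_T-R_T)$ has, up to an exponentially small error, the density
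\[
(2\pi)^{-1}(1-\eps a)\exp\{-a^2/2-(1-\eps a)\eps^{-2}(1-\cos\eps x)\},\qquad|x|<\pi c_T,\ a<c_T .
\]
In $L^1$, this is $\phi(x)\phi(a)\{1+\eps a(x^2/2-1)\}+o(\eps)$. Hence $F_{h,T}=\phi+o(\eps)$ in total variation. The estimator $\widetilde\theta_T+\eps1\{R_T>c_T\}$ has the expansion
\[
L_{h,T}=\phi*\frac{\delta_0+\delta_1}2+\frac{\eps}{2\sqrt{2\pi}}\,(\phi''-\phi)*(\delta_0-\delta_1)+o(\eps),
\]
which is free of $h$. Let $k(u)=u^4(u-1)^2e^{-u^2/4}\ge0$. Fourier inversion gives $k=f*\phi$, where $f\in\cF$ is a polynomial times $\phi$. Then
\[
\int f\,\dd L_{h,T}=-\eps e^{-1/4}/\sqrt{2\pi}+o(\eps),\qquad
\int f\,\dd(F_{h,T}*G_T)=\int k\,\dd G_T+o(\eps).
\]
So no probability distributions $G_T$ satisfy \eqref{conv} with $\eta_T=\eps$.
\end{example}

\section{Statistical applications: higher-order risks of regular estimators}\label{s:4}

\subsection{Risk bounds}

Let $l\in\cF$ be a loss function. Any bounded measurable $l$ is allowed if the expansions \eqref{reg} concerned hold in total variation. Put $\rho(u)\coloneqq\E\,l(Z+u)$, and define the \emph{excess risk}
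\[
\mathcal E(l)\coloneqq\lim_T\eta_T^{-1}\int l\,\dd(L_{h,T}-F_{h,T}).
\]
Let $H\coloneqq\nabla^2\rho(0)$, and let $\omega(A)$ be the vector with entries $\sum_{i,j}A_{ij}\partial_{ijk}\rho(0)$, $k\le d$.

\begin{theorem}\label{th:risk}
Let Assumption~\ref{as:1} hold, and let $\rho$ be minimal at zero. Consider any member of $\cA_\theta(\eta_T)$. If $A=0$ or $l$ is even, then $\mathcal E(l)\ge0$. In general, if $H$ is positive definite, then
\[
\mathcal E(l)\ge-\tfrac18\,\E\big[\omega(A)^\top H^{-1}\omega(A)\big].
\]
Under Assumption~\ref{as:2}, equality holds for $\widetilde\theta_T^B$ with $B=-\frac12H^{-1}\omega$.
\end{theorem}

\begin{proof}
Since $\nabla\rho(0)=0$, formula \eqref{third} gives
\[
\mathcal E(l)=\tfrac12\tr(\Sigma H)+\int\{\rho(u)-\rho(0)\}\,\nu(\dd u)+\tfrac12\E[\omega(A)^\top B(A)].
\]
The first two terms are nonnegative. The last vanishes if $A=0$ or $l$ is even. As $\Sigma\succeq\Sigma_B$, the sum is at least $\frac12\E[B(A)^\top HB(A)+\omega(A)^\top B(A)]$. Complete the square, and use Lemma~\ref{l:B} for the equality.
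\end{proof}

For even losses at third order, this is the classical optimality of the bias-adjusted MLE \citep{PW,GSW,BGZ}, obtained here under \eqref{reg} alone.

\subsection{Examples}

\begin{example}[Nondegenerate second-order residuals]
Let the $X_t$ be i.i.d.\ $N(\vartheta,1)$, with reference $\bar X$ and $\eta_T=T^{-1/2}$. Differences of observations are independent of $\bar X$. The following nonrandomized estimators are therefore efficient and second-order regular.
\begin{enumerate}
\item[(a)] The mean of the first $T-\lfloor a\sqrt T\rfloor$ observations has $\Psi(t)=-at^2/2$.
\item[(b)] The estimator $\bar X+T^{-1}(X_1-X_2)/(X_3-X_4)$ has $\Psi(t)=-|t|$.
\item[(c)] Choose $z_T$ with $\P(|X_3-X_4|>z_T)=aT^{-1/2}$. Then $\bar X+T^{-1/2}(X_1-X_2)1\{|X_3-X_4|>z_T\}$ has $\Psi(t)=a(e^{-t^2}-1)$.
\end{enumerate}
For $a>0$, none is second-order efficient, and none belongs to the class of HTH. By Theorem~\ref{th:2}, Gaussian noise and jumps are the only ways in which an efficient, second-order regular estimator can differ at second order from a shifted MLE.
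\end{example}

\begin{example}[AR(1) model]
Let $X_t=\theta X_{t-1}+\xi_t$, with $X_0=0$, $|\theta|<1$ and i.i.d.\ $N(0,1)$ innovations $\xi_t$. Before standardization, $\Gamma=(1-\theta^2)^{-1}$ and
\[
Z_1=T^{-1/2}\sum X_{t-1}\xi_t,\qquad Z_2=-T^{-1/2}\sum(X_{t-1}^2-\Gamma).
\]
These Gaussian quadratic forms have locally bounded means and variances, and hence locally bounded moments. The log-likelihood is quadratic, and $\sqrt T(\ML-\theta)=Z_1/(\Gamma-\eps Z_2)$. Squaring the recursion and summing gives
\[
Z_2=-\Gamma\Big\{2\theta Z_1+T^{-1/2}\sum(\xi_t^2-1)\Big\}+o_{\P}(1).
\]
With the martingale central limit theorem, these facts verify Assumption~\ref{as:3}. After standardization, $A\sim N(0,2)$. Thus Theorem~\ref{th:2} applies at every scale $\eta_T\gg T^{-1}$. By \eqref{scalar}, every third-order regular estimator satisfies $\kappa_3^2\le18\,\Sigma$, whatever the value of $\theta$.
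\end{example}

\appendix
\section{Appendix: proofs of the lemmas}

\begin{proof}[Proof of Lemma~\ref{l:smooth}]
(a) First let $\beta=0$, and take $k_T(h)=|h|^2/2$. Fix $g$ and work under $\P_g$. Put $\vartheta=\theta+\eps g$, $Z_k=Z_k(\vartheta)$ and $N=1+|Z_1|+|Z_2|+|Z_3|$. Brackets denote contraction of tensors.

Let $\Omega'_T$ be the event on which $N\le c_T^{1/4}$, the bound in Assumption~\ref{as:3}(ii) holds, and $\ML$ is a root within a small fixed $\delta$ of $\theta$. Its complement has probability $o(\eps^2)$. On $\Omega'_T$ and for large $T$, Taylor's formula gives $\eps^2\nabla^2\ell_T\preceq-I/2$ on the $\delta$-ball. Hence $|Y_T-g|\le2|Z_1|$. Expanding the likelihood equation and \eqref{EH} about $\vartheta$ gives
\begin{equation}\label{exp}
Y_T-g=\xi+\eps R_1,\qquad A_T=W+\eps R_2,\qquad|R_1|+|R_2|=O(N^2),
\end{equation}
where $\xi=\Gamma(\vartheta)^{-1}Z_1$ and $W=Z_2+(m_3+\nabla\Gamma)(\vartheta)[\xi]$.

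Next expand $\ell_T$ about $\ML$. With $x=h-Y_T$, on $\Omega_T'$,
\[
\ell_T(\theta+\eps h)-\ell_T(\ML)=-\frac{|x|^2}2+\frac\eps2x^\top\{A_T-\nabla\Gamma(\theta)[Y_T]\}x+\frac\eps6m_3(\theta)[x,x,x]+o(\eps)N^4 .
\]
Subtracting the case $h=0$ gives $c_T\zeta_T(h)=q_h(Y_T,A_T)+o(1)N^4$, with $a_h$ a polynomial. As $N$ has bounded moments, Assumption~\ref{as:1}(ii) and (iii) follow.

By \eqref{exp} with $g=0$, the pair $(Y_T,A_T)$ has a centered Gaussian limit $(Z,A)$. By Le Cam's third lemma, the limit of $A_T$ under $\P_g$ has mean $\E[A\,Z^\top g]$. This mean is bounded in $g$, because $\limsup_T\E_g|W|^2$ is. It is linear in $g$, so it vanishes. Thus $A$ and $Z$ are independent.

A general $\beta$ adds $\eps\beta(\ML)$ to $Y_T$. This only replaces $a_h$ by $a_h-h^\top\beta(\theta)$ and $R_1$ by $R_1+\beta(\ML)$.

(b) The moment conditions allow differentiation under the integral, and make the moments of the log-density derivatives continuous in the parameter. By Lyapunov's theorem, $(Z_1,Z_2,Z_3)$ has under $\P_g$ a Gaussian limit free of $g$. Also, $\eps^2\nabla^4\ell_T$ converges in probability to a constant, uniformly on shrinking neighborhoods of $\theta$. The Taylor expansions behind \eqref{exp} therefore show that $R_1$ and $R_2$ equal, up to $o_{\P}(1)$, polynomials in $(Z_1,Z_2,Z_3)$ with coefficients free of $g$ and $T$.

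Since $|A_T|\le c_T$ and $W$ is bounded in $L^2$, the complement of $\Omega'_T$ contributes $o(1)$ to the following formula:
\[
c_T\E_g[f(Y_T-g)A_T]=c_T\E_g[f(\xi)W]+\E_g\big[1_{\Omega'_T}\{f(\xi)R_2+(\nabla f(\xi)^\top R_1)W\}\big]+o(1).
\]
The second term converges by uniform integrability. For the first, write $(\xi,W)=\eps\sum_j(\xi_j,W_j)$ with centered i.i.d.\ summands. Differentiating $\E_\vartheta\nabla^2\log p_\vartheta(X_1)=-\Gamma(\vartheta)$ shows that $\xi_1$ and $W_1$ are uncorrelated. A Taylor expansion in $\eps\xi_1$ then yields
\[
c_T\E_g[f(\xi)W]=T\,\E_g[f(\xi)W_1]=\tfrac12\E_g\big[W_1\,\xi_1^\top\{\E\nabla^2f(Z)\}\xi_1\big]+o(1).
\]
Both limits are free of $g$. Gaussian conditioning on $Z$ and integration by parts put their sum in the form $\E[f(Z)r(Z)]$, with $r$ a polynomial.
\end{proof}

In the remaining proofs we multiply $\P_h$ by $\exp\{k_T(h)-|h|^2/2\}$. These constants tend to one, equal one at $h=0$, and affect none of the limits involved. We may thus take $k_T(h)=|h|^2/2$.

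\begin{proof}[Proof of Lemma~\ref{l:tilt}]
We first show that, for each $h$,
\begin{equation}\label{apriori}
\E_h|\tau(S_T)-\tau(Y_T)|^2=O(\eta_T).
\end{equation}
Fix $j\le d$, and obtain $h'$ from $h$ by subtracting $2$ from its $j$th coordinate. Put
\[
{\rm Q}=\P_h+\P_{h'},\qquad\sigma=\frac{\dd(\P_h-\P_{h'})}{\dd{\rm Q}},\qquad f(y)=\tanh(y_j-h_j+1).
\]
Where both remainders are finite, $\sigma=\tanh\{Y_{T,j}-h_j+1+\frac12\zeta_T(h)-\frac12\zeta_T(h')\}$. Assumption~\ref{as:1}(iii) thus gives $\int\{\sigma-f(Y_T)\}^2\dd{\rm Q}=O(\eta_T)$. For $\delta=f(S_T)-f(Y_T)$ we have the identity
\[
\int\delta^2\dd{\rm Q}=\int\{f^2(S_T)-f^2(Y_T)\}\,\dd{\rm Q}-2(\E_h\delta-\E_{h'}\delta)+2\int\{\sigma-f(Y_T)\}\,\delta\,\dd{\rm Q}.
\]
The first two terms are $O(\eta_T)$ by \eqref{reg}. So $\|\delta\|^2\le C\eta_T+C\eta_T^{1/2}\|\delta\|$ in $L^2({\rm Q})$, and $\|\delta\|^2=O(\eta_T)$. Since $\tanh y_j$ is a Lipschitz function of $f(y)$, \eqref{apriori} follows. As $Y_T$ is tight and $\tau^{-1}$ is locally Lipschitz, $V_T$ is tight.

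Uniform integrability gives $\P_g(|\zeta_T(h)|>1)=o(\eta_T)$ for all $g,h$. Let finite sets $\mathcal H_T$ increase to $\mathbb Q^d$ slowly enough that
\[
\Omega_T\coloneqq\{|\zeta_T(h)|\le1\text{ for all }h\in\mathcal H_T\}
\]
satisfies $\P_g(\Omega_T^c)=o(\eta_T)$ for every rational $g$. For rational $h$ and large $T$,
\begin{equation}\label{com}
1_{\Omega_T}e_h(Y_T)\,\dd\P_0=(1-\eta_T^{1/2}R_T)\,\dd\P_h,\qquad R_T\coloneqq\eta_T^{-1/2}\big(1-1_{\Omega_T}e^{-\zeta_T(h)}\big).
\end{equation}
We have $\eta_TR_T^2\le1_{\Omega_T^c}+4\{\zeta_T(h)^2\wedge1\}$, so $R_T^2$ is uniformly integrable under $\P_h$. By contiguity, $R_T=q_h(Y_T,A_T)+o_{\P}(1)$ under $\P_h$.

Now let $f\in\cF$ be arbitrary, and put $\delta_T=\eta_T^{-1/2}\{f(S_T)-f(Y_T)\}$. It is bounded in $L^2(\P_h)$ by \eqref{apriori}, and equals $\nabla f(Y_T)^\top V_T+o_{\P}(1)$. Hence $R_T\delta_T$ is uniformly integrable. Le Cam's third lemma gives
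\[
\E_h[R_T\delta_T]\to\E[e_h(Z)q_h(Z,A)\nabla f(Z)^\top V].
\]
Integrating $\eta_T^{-1/2}\delta_T$ against \eqref{com} and using \eqref{reg} proves \eqref{tilt}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:noise}]
(a) Let $(\xi_s)$ be a L\'evy process with exponent $\Psi$. Dynkin's formula gives
\[
\E\psi(\xi_\eta)-\psi(0)=\int_0^\eta\E\,\cG\psi(\xi_s)\,\dd s.
\]
The supremum and Lipschitz norms of $\cG\psi$ are at most $C\|\psi\|_{C_b^3}$, and $\xi_s\to0$ in probability as $s\to0$. The claim follows.

(b) For $f\in\cF$, the functions $\psi_T(u)=\int f(y+u)F_T(\dd y)$ are bounded in $C_b^3$. Moreover,
\[
\cG\psi_T(0)=\int\cG f\,\dd F_T\to\int f\,\dd D_\Psi.
\]
This is the weak statement. For the norm statement, replace $F_T$ by its smooth approximation $\varphi_T$. The functions $\psi_T(u)=\int f(y)\varphi_T(y-u)\,\dd y$ are bounded in $C^3_b$, uniformly over measurable $|f|\le1$. Finally, $\cG\psi_T(0)=\int f\,\cG^*\varphi_T$, and $\cG^*\varphi_T\to D_\Psi$ in $L^1$.

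(c) For functions $\Phi(y,s)$ vanishing on the diagonal $y=s$, put
\[
J_T(\Phi)\coloneqq\eta_T^{-1}\E_0[1_{\Omega_T}\Phi(Y_T,S_T)],\qquad J(\Phi)\coloneqq\E\big[\{\cG\Phi(Z,\cdot)\}(Z)\big].
\]
Let $\mathcal R$ be the algebra spanned by the functions $e_h(y)f(s)$, with $h\in\mathbb Q^d$ and $f\in\cF$. In the flat case, \eqref{tilt} does not involve $V$ and holds along the whole sequence. It shows that $J_T(\Phi)\to J(\Phi)$ for every $\Phi\in\mathcal R$ that vanishes on the diagonal. With $u=s-y$, the functions
\[
v_j(y,s)\coloneqq\cosh^2(y_j)(\tanh s_j-\tanh y_j)=\frac{\tanh u_j}{1+\tanh y_j\tanh u_j}
\]
are of this kind.

For $a\in\R^d$, the maps $g\mapsto J_T((a^\top v)^2g)$ are finite positive measures for large $T$. On $\mathcal R$ they converge to the finite positive measure
\[
g\mapsto\E\Big[a^\top\Sigma a\;g(Z,Z)+\int\{(a^\top v)^2g\}(Z,Z+u)\,\nu(\dd u)\Big].
\]
View these measures in the coordinates $(y,\tau(s))\in\R^d\times[-1,1]^d$. Their exponential moments are bounded, so they are tight. The Weierstrass theorem and the uniqueness of Laplace transforms identify every limit point. The limit gives no mass to the boundary of the cube. Hence the measures converge against all bounded continuous functions of $(y,s)$. This convergence is uniform over uniformly bounded equicontinuous families \citep{RR}. By polarization, the same holds for the maps $g\mapsto J_T(v_jv_kg)$.

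For $\psi$ in a bounded subset of $C_b^3$, we can write
\[
\psi(u)-\psi(0)-\nabla\psi(0)^\top v=\sum_{j,k}v_jv_k\,g_{jk}(y,s),
\]
with the $g_{jk}$ in such a family. Indeed, on $|v|\le1/3$,
\[
u_j={\rm artanh}\{v_j/(1-v_j\tanh y_j)\}=v_j+O(v_j^2)
\]
is a smooth function of $(v,\tau(y))$ on a compact set, and Taylor's formula in $v$ applies. On $|v|\ge1/4$, take $g_{jj}$ equal to the left side divided by $|v|^2$, and $g_{jk}=0$ for $j\ne k$. A partition of unity joins the two choices.

It follows that $J_T(\psi(u)-\psi(0))$ converges, uniformly in $\psi$, to $J(\psi(u)-\psi(0))=\cG\psi(0)$. Since $\P_0(\Omega_T^c)=o(\eta_T)$, this proves (c).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:B}]
We first identify $r$. For $g\in C_c^\infty$ and rational $h$, \eqref{com} gives
\[
c_T\E_0[1_{\Omega_T}e_h(Y_T)g(Y_T)A_T]=c_T\E_h[g(Y_T)A_T]-\E_h[R_T\,g(Y_T)A_T].
\]
By the Cauchy--Schwarz inequality, dropping the indicator changes the left side by $o(1)$. Take limits using Assumption~\ref{as:2}. As $g$ is arbitrary,
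\[
r(z)=r(z-h)-\E[q_h(z,A)A]\quad\text{for all }z.
\]
Setting $z=h$ gives $r(h)=r(0)+\frac12\E[(h^\top Ah)A]$, for rational and hence for all $h$.

For $f\in\cF$, Taylor's formula and the uniform integrability of $|A_T|^2$ now give
\[
\eps^{-2}\E_h\big[f(Y_T-h+\eps B(A_T))-f(Y_T-h)\big]\to\E[\nabla f(Z)^\top B(r(Z))]+\tfrac12\tr\{\Sigma_B\E\nabla^2f(Z)\}.
\]
The limit is free of $h$. By integration by parts it equals $\int f\,\dd D$, where $D$ is a polynomial times $\phi$ and has total mass zero. Finally,
\[
\E[e^{it^\top Z}r(Z)]=e^{-|t|^2/2}\big\{\E\,r(Z)-\tfrac12\E[(t^\top At)A]\big\}.
\]
So $\widehat D$ has the stated form, with $b_B=B(\E\,r(Z))$.
\end{proof}

\end{document}
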